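# Efficiency Bounds for Discrete Diffusion with Sampled Corruptions: An Asymptotic Advantage of Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds suggest that masked diffusion needs fewer samples than uniform diffusion on sparse data, yet later results show that the two kernels attain the same minimax rate. These analyses average the training loss exactly over the corruption noise. We show that the kernel does matter when each sequence receives only $m$ independent corruptions. Our results concern the large-sample variance of token-wise denoising losses in smooth, well-specified models. Relative to maximum likelihood, this variance is governed by $1+(\Lambda-1)/m$, where the *overhead* $\Lambda$ depends on the kernel and the data.

For sequences of length $d$ over $K$ tokens, masking achieves $\Lambda\le d$ on every distribution. When $\log d=o(\log K)$, no corruption kernel has worst-case overhead below $(1-o(1))d$. Uniform replacement has unbounded worst-case overhead under every schedule. On distributions supported on $S$ sequences, masking achieves $O(\log S\log d)$, however small the probabilities. When all nonzero probabilities are at least $e^{-L}$ and $L$ is large enough in terms of $d$ and $K$, the optimal worst-case overhead of uniform replacement is $\Theta(L\log d)$, already for $S=4$.

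## 1. Introduction

A discrete diffusion model learns to generate sequences by undoing a forward corruption. The two standard corruptions mask tokens or replace them uniformly at random (Austin et al., 2021; Lou et al., 2024). Masking is the usual choice for language, and it is natural to ask whether there is a statistical reason.

Zhang et al. (2026) proposed one. For $n$ samples from a distribution supported on $S$ sequences in $[K]^d$, they give total variation bounds of order $\sqrt{2^ddS/n}$ for masking and $\sqrt{dK^{d+1}/n}$ for uniform replacement, up to logarithms. They further argue that masking exploits sparsity, whereas uniform replacement needs evenly spread probabilities. However, these are comparisons of upper bounds. Yoon & Chakraborty (2026) and Blunda et al. (2026) then showed that uniform diffusion also attains the sparse minimax rates. The latter work rules out a minimax separation and leaves the source of the empirical gap open.

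All three papers use an empirical loss that takes an exact expectation over the corruptions of each training sequence. In practice, a sequence is corrupted only a finite number of times, typically once per epoch. This leads to the following question:

*How much statistical efficiency is lost when corruptions are sampled, and which forward kernel loses the least?*

**Our contributions** We answer this question in terms of asymptotic variance. Throughout, the model is smooth and well specified, corruptions are drawn independently, and the loss is a sum of per-token denoising terms. Our lower bounds cover all such losses, with arbitrary weights. Our upper bounds use importance-weighted forms of the standard objectives.

● **Worst-case optimality of masking**. With one corruption per sequence, masking loses at most a factor $d$ against maximum likelihood. Every kernel, even one that acts jointly on all tokens, loses at least
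$$\frac{d\log K-1}{1+\log(1+d^2K\log K)}$$
on some distribution. Masking is therefore optimal up to a constant for $K\ge d$, and up to $1+o(1)$ for $\log d=o(\log K)$. Nearly the same lower bound holds for token-wise kernels with finite output alphabets that are tuned to the true distribution (Section 3.2).

● **Unbounded cost of replacement**. If some token can never be identified with certainty from its corrupted value, a token-wise kernel has unbounded worst-case overhead. This covers uniform replacement and its mixtures with masking (Section 3.2).

● **Adaptivity**. Masking achieves overhead $O(\log S\log(1+d/\log S))$, which is tight among masking schemes up to $O(\log\log S)$ over a wide range of $S$. Uniform replacement instead pays for the logarithm of the smallest probability. For large $d$, on four-point distributions with probabilities at least $K^{-d}$, the two optimal worst-case overheads are $\Theta(\log d)$ and $\Theta(d\log K\log d)$ (Section 4).

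Thus the dichotomy proposed by Zhang et al. (2026), support size versus ambient size, does hold in this setting, but on a logarithmic scale. Our lower bounds restrict denoising training rather than arbitrary estimators, so they are compatible with the minimax results above.

**Related work** Cho & Wu (2026) study minimax score estimation under the score entropy. Koehler et al. (2023) compare the asymptotic variance of score matching with that of maximum likelihood. Closest to our setting, Li et al. (2024) bound the variance of masked prediction with sampled masks by a Poincaré constant, and Dillon & Lebanon (2010) analyze composite likelihoods with sampled components. Li et al. predict the masked block *jointly*, so masking everything recovers maximum likelihood. Diffusion networks predict one token at a time, and this restriction drives our lower bounds. Empirically, masked diffusion benefits from many passes over the same data (Prabhudesai et al., 2025), and reducing its Monte Carlo variance is an active topic (He et al., 2026).

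Several of our tools are classical. Proposition 3.1 is the projection bound for estimating equations (Godambe, 1960; Chamberlain, 1987), written for repeated corruptions. Our masking examples use the secret sharing of Shamir (1979). Narrow informative noise windows for random codebooks appear in the sampling lower bounds of Xun & Price (2026) and Chen & Wang (2026), for specific kernels. Our argument for arbitrary kernels was suggested by the random priorities of Duffield et al. (2007).

**Notation**: Let $\mathcal X=[K]^d$ with $K,d\ge2$. We write $x^i$ for a token and $x^A$ for the tokens in positions $A\subseteq[d]$. The data distribution $P$ has mass function $p$, support $\mathcal S$ of size $S\ge2$, and smallest nonzero mass $p_{\min}$. A function is *additive* if it has the form $\sum_i f_i(x^i)$. Distances are Hamming distances. The symbols $C,\lesssim,\gtrsim,\asymp$ involve only absolute constants.

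## 2. Discrete Diffusion with Sampled Corruptions

### 2.1. Forward Corruptions

A *corruption* is a known Markov kernel $W$ from $\mathcal X$ to an arbitrary measurable space. Its output $Y$ contains everything shown to the network, including the time. We call $W$ *token-wise* if $Y=(Z,Y^1,\dots,Y^d)$, where $Z$ is independent of $X$ and, given $(X,Z)$, the variables $Y^i\sim w_{Z,i}(\cdot\mid X^i)$ are independent.

● Masking. Here $Y=(A,X^A)$ for a random set $A$ independent of $X$. The absorbing process at a random time is the special case that draws $\alpha\in[0,1]$ and keeps each token with probability $\alpha$.

● Uniform replacement. Draw $Z=\alpha$ from a law on $[0,1]$, called the *schedule*, and apply
$$w_\alpha(b\mid a)=\alpha\mathbb 1(a=b)+(1-\alpha)/K$$
to each token. With $\alpha=e^{-t}$ this is the uniform process $X_t$, whose kernel on sequences we denote by $w_t(y\mid x)$.

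### 2.2. Token-Wise Denoising Losses

A *regular model* is a smooth finite-dimensional family $p_\theta$ with common support $\mathcal S$, such that $p=p_{\theta^*}$ at an interior point with nonsingular Fisher information. We write
$$u=\nabla_\theta\log p_{\theta^*},\qquad \mathcal I=\mathbb E[uu^\top].$$
The *saturated* model contains all distributions with support $\mathcal S$.

Given i.i.d. sequences $X_1,\dots,X_n$, we draw $m$ independent corruptions of each and train on
$$\widehat{\mathcal L}(\theta)=\frac1{nm}\sum_{k=1}^n\sum_{j=1}^m\ell_\theta(X_k,Y_{kj}).\tag{1}$$

**Definition 2.1.** A *token-wise denoising loss* has the form $\ell_\theta(x,y)=\sum_i\ell_{\theta,i}(x^i,y)$ and satisfies
$$\mathbb E_\theta[\nabla\ell_\theta(X,Y)\mid Y]=0\quad\text{for all }\theta.$$
We also require the classical regularity conditions. The first three derivatives are continuous and have an integrable envelope near $\theta^*$. At $\theta^*$, the gradient is square integrable and the expected Hessian is invertible.

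Under these conditions, (1) has a consistent sequence of stationary points $\widehat\theta$. Every such sequence satisfies $\sqrt n(\widehat\theta-\theta^*)\Rightarrow\mathcal N(0,\Sigma_m)$, where $\Sigma_m$ is the sandwich covariance (van der Vaart, 1998, Theorems 5.41–5.42).

The definition covers score entropy, cross-entropy prediction of clean tokens, and squared loss on token embeddings, with weights that may depend on $y$. Our upper bounds use two instances. For masking, let $A$ be uniform given its size, put $\nu_k=\mathbb P(|A|=k)$, and use
$$\ell_\theta^{\rm mask}=-\sum_{i\notin A}\frac{\log p_\theta(x^i\mid x^A)}{\nu_{|A|}\,(d-|A|)}.\tag{2}$$
This is the any-order form of the masked objective (Uria et al., 2014; Ou et al., 2024). For uniform replacement, draw $t$ from a density $\nu$ and use the score entropy (Lou et al., 2024):
$$\ell_\theta^{\rm unif}=\frac1{K\nu(t)}\sum_{z\sim y}\left(\frac{p_{\theta,t}(z)}{p_{\theta,t}(y)}-\frac{w_t(z\mid x)}{w_t(y\mid x)}\log\frac{p_{\theta,t}(z)}{p_{\theta,t}(y)}\right).\tag{3}$$
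Here $z\sim y$ means distance one, and $p_{\theta,t}$ is the law of $X_t$ under $p_\theta$.

## 3. Efficiency Theory

We first identify the quantity that limits every denoising loss (Section 3.1). We then optimize it over forward kernels (Section 3.2).

### 3.1. Efficiency Bound

Let $\mathcal G$ be the space of square-integrable functions $g(X,Y)$ that are additive in $X$ and satisfy $\mathbb E[g\mid Y]=0$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$, and define
$$J(f)=\mathbb E[(\Pi f)^2],\qquad f\in L^2(P).$$
The quadratic form $J$ vanishes on constants. Denote its eigenvalues on mean-zero functions by $\mu_1\le\dots\le\mu_{S-1}$. With $1/0=\infty$, the *overhead* and the *risk coefficient* are
$$\Lambda(P,W)=\frac1{\mu_1}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}f}{J(f)},\qquad \mathcal R(P,W)=\sum_{j=1}^{S-1}\frac1{\mu_j}.$$

We say that a loss *achieves overhead $B$ at $P$* if, in every regular model through $P$, its negative gradient $g=-\nabla\ell_{\theta^*}$ satisfies $\mathbb E[g\mid X]=u$ and $\mathbb E[gg^\top]\preceq B\mathcal I$.

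**Proposition 3.1.** *In a regular model, put $\mathcal J=\mathbb E[(\Pi u)(\Pi u)^\top]$. Every token-wise denoising loss satisfies*
$$\Sigma_m\succeq\frac1m\mathcal J^{-1}+\Big(1-\frac1m\Big)\mathcal I^{-1},$$
*and no such loss exists if $\mathcal J$ is singular. If a loss achieves overhead $B$, then $\Lambda(P,W)\le B$ and*
$$\Sigma_m\preceq\Big(1+\frac{B-1}m\Big)\mathcal I^{-1}.$$

The proof is in Appendix A.1. To interpret $\Lambda$, take the model $p_\theta\propto pe^{\theta f}$ with $f$ a lowest eigenfunction. Every loss then has at least $1+(\Lambda-1)/m$ times the asymptotic variance of maximum likelihood.

To interpret $\mathcal R$, note that $2n\,\mathrm{KL}(P\|P_{\widehat\theta})$ converges in law to a variable with mean $\operatorname{tr}(\mathcal I\Sigma_m)$. We call this mean the *asymptotic risk*. In the saturated model it equals $S-1$ for maximum likelihood. For denoising training it is at least $\mathcal R/m+(1-1/m)(S-1)$.

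### 3.2. Comparison of Forward Kernels

We begin with a guarantee for masking that requires no mixing or density-ratio assumption. The proofs for this subsection are in Appendices A.2–A.5.

**Theorem 3.2.** *If $|A|$ is uniform on $\{0,\dots,d-1\}$, loss (2) achieves overhead $d$ at every $P$. If tokens are instead kept independently with probability $\alpha\sim\mathrm{Unif}[0,1]$, it achieves $d+1$. If $[d,K]$ contains a prime, every masking corruption has $\sup_P\Lambda(P,W)\ge d$.*

In the saturated model, masking therefore has asymptotic risk at most $(1+(d-1)/m)(S-1)$. One might hope to remove the factor $d$ with a better kernel. The next theorem rules this out for large vocabularies.

**Theorem 3.3.** *For every corruption $W$, there is a uniform distribution $P$ on some set of $S\ge2$ sequences such that*
$$\Lambda(P,W)\ \ge\ \frac{\mathcal R(P,W)}{S-1}\ \ge\ \frac{d\log K-1}{1+\log(1+d^2K\log K)}.$$
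*Consequently, $\inf_W\sup_P\Lambda(P,W)\asymp d$ for $K\ge d$, and this quantity equals $(1-o(1))d$ when $\log d=o(\log K)$.*

The mechanism is as follows. A corruption that identifies the clean sequence gives no gradient. One that leaves far more than $dK$ candidates reveals only a small part of their relative probabilities, because the network has $dK$ outputs. The useful window has logarithmic width about $\log(dK)$, while the logarithm of the support size ranges up to $d\log K$.

In Theorem 3.3 the distribution depends on the kernel. For token-wise kernels, a single distribution suffices, so learning the kernel cannot avoid the loss.

**Theorem 3.4.** *There exist a distribution $P$ and a nonconstant function $f$ such that every token-wise corruption with finite output alphabets for $Y^1,\dots,Y^d$ satisfies*
$$\frac{\operatorname{Var}f}{J(f)}\ \ge\ \frac{d\log K-8\log(dK)}{\log(d^2K\log K)+C}.$$

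The right side is $(1-o(1))d$ when $d\to\infty$ and $\log d=o(\log K)$. The hard distribution is a Zipf-type law on randomly ordered sequences.

Kernels with replacement can be much worse than this common limit.

**Proposition 3.5.** *Let $W$ be token-wise. Suppose that some token $a$ is never identified with certainty, in the sense that almost surely*
$$w_{Z,i}(\cdot\mid a)\ll\sum_{b\ne a}w_{Z,i}(\cdot\mid b)\qquad\text{for }i=1,2.$$
*Then $\sup_P\Lambda(P,W)=\infty$. For uniform replacement with $\alpha\sim\mathrm{Unif}[0,1]$ and any $0<\epsilon\le1/2$, some four-point distribution with $p_{\min}=\epsilon^2$ has*
$$\Lambda(P,W)^{-1}\le2\epsilon+2K\epsilon\log\big(1+1/(K\epsilon)\big).$$

The hypothesis holds for any finite, time-homogeneous token chain with a positive rate from one vocabulary token to another, observed at positive times. Adding an arbitrarily small replacement rate to masking thus destroys its distribution-free guarantee.

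## 4. Adaptivity to Sparsity and Rare Sequences

We now ask which features of the data control the overhead. For masking, a small support suffices.

**Theorem 4.1.** *(i) Let $\kappa\ge1$. Keep tokens independently with probability $\alpha$, drawn from the density*
$$\rho(\alpha)\propto\frac1{d\alpha+\kappa}+\frac1{d(1-\alpha)+\kappa}.$$
*At every $P$ with support size at most $S$, loss (2) achieves overhead*
$$6(\kappa+1+2\log S)\log(1+d/\kappa).$$

*(ii) Let $r\le\min\{K,d\}$ be prime. For every masking corruption, some uniform distribution on at most $r^r$ sequences has*
$$\Lambda(P,W)\ge\frac{r+1}6\big\lfloor\log_2(2d/r)\big\rfloor.$$

*(iii) Let $4\le S\le2^d$. For every corruption, some distribution on at most $S$ sequences has $\Lambda(P,W)\gtrsim\log S/\log\log S$.*

The proof is in Appendix B.1. The choice $\kappa=1$ gives $O(\log S\log d)$ without knowledge of $S$. The choice $\kappa=1+\log S$ gives $O(\log S\log(1+d/\log S))$. By (ii) and Bertrand's postulate, the latter is optimal among masking corruptions up to $O(\log\log S)$ whenever $4\le S\le M^M$, where $M=\min\{K,d\}$.

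For uniform replacement, the smallest probability takes the place of the support size.

**Theorem 4.2.** *Let $\mathcal P_L$ be the class of distributions with $p_{\min}\ge e^{-L}$, and consider uniform replacement.*

*(i) If $L\ge\log d$, there is a density $\nu$, depending only on $d$ and $L$, for which loss (3) achieves overhead $CL\log d$ at every $P\in\mathcal P_L$.*

*For the remaining parts, assume $L\ge\max\{1,24\log(KL)\}$ and put*
$$h_*=\min\Big\{\frac d2,\ \frac L{24\log(KL)}\Big\}.$$

*(ii) For every schedule, some $P\in\mathcal P_L$ on four sequences has $\Lambda(P,W)\gtrsim L\log(2h_*)$.*

*(iii) For each integer $2\le G\le K-1$, there is one $P\in\mathcal P_L$ on $S=3G+1$ sequences such that every schedule has*
$$\mathcal R(P,W)\gtrsim S\min\{S,\ L\log(2h_*)\}.$$

The proof is in Appendices B.2 and B.3. When moreover $L\ge24\sqrt d\log(KL)$, we have $2h_*\ge\sqrt d$, so parts (i) and (ii) match at $\Theta(L\log d)$. Taking $L=d\log K$ in these parts, and $L$ large in (iii), gives two separations.

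**Corollary 4.3.** *(a) Let $d$ exceed an absolute constant. Let $\mathcal P$ contain the distributions on at most four sequences with $p_{\min}\ge K^{-d}$. Then*
$$\inf_{W\ {\rm masking}}\ \sup_{P\in\mathcal P}\Lambda\asymp\log d,\qquad \inf_{W\ {\rm uniform}}\ \sup_{P\in\mathcal P}\Lambda\asymp d\log K\,\log d.$$

*(b) Let $d=2$, $K\ge3$ and $m=1$. There is a distribution on $S=3K-2$ sequences for which, in the saturated model, masking has asymptotic risk at most $2(S-1)$. On the same distribution, uniform replacement has asymptotic risk $\gtrsim S^2$ under every schedule and every token-wise denoising loss.*

**Masking eliminates candidates** A revealed token rules out every sequence that disagrees with it, whatever that sequence's probability. The surviving candidates soon differ in few positions, and this limits the gradient variance.

**Replacement only reweights candidates** Under replacement, a rare sequence must overcome the prior odds of its common neighbors. In our examples this happens in a narrow range of noise levels whose location depends on those odds. No schedule can give much weight to all such ranges.

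## 5. Conclusion

With sampled corruptions, the forward kernel affects statistical efficiency even in a well-specified model. Masking has the smallest worst-case overhead for large vocabularies, up to $1+o(1)$, and adapts to sparse supports. Uniform replacement pays for rare sequences under every token-wise denoising loss.

The results are asymptotic in $n$ with $P$ fixed. In particular, the rare-sequence examples should be expected to matter only once those sequences occur in the sample. Finite-sample versions remain open, as do dependent corruptions, the optimal kernel for small vocabularies, and the $\log\log S$ gap in Theorem 4.1.

## References

Austin, J., et al. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

Blunda, L., Farghly, T., Şimşekli, U., and Durmus, A. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020, 2026.

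Chamberlain, G. Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*, 1987.

Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

Cho, C. and Wu, Y. Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635, 2026.

Dillon, J. and Lebanon, G. Stochastic composite likelihood. *JMLR*, 2010.

Duffield, N., Lund, C., and Thorup, M. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.

Godambe, V. P. An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*, 1960.

He, Y., Yamagiwa, H., and Shimodaira, H. See every block once: Variance-reduced post-training for masked diffusion language models. arXiv:2611.17754, 2026.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

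Li, Y., et al. Promises and pitfalls of generative masked language modeling. arXiv:2407.21046, 2024.

Lou, A., Meng, C., and Ermon, S. Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*, 2024.

Ou, J., et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. arXiv preprint, 2024.

Prabhudesai, M., et al. Diffusion beats autoregressive in data-constrained settings. arXiv preprint, 2025.

Shamir, A. How to share a secret. *Commun. ACM*, 1979.

Uria, B., Murray, I., and Larochelle, H. A deep and tractable density estimator. *ICML*, 2014.

van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.

Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

Yoon, D. and Chakraborty, S. Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655, 2026.

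Zhang, Z., Fu, H., Yang, Z., Wang, M., Zhao, T., and Chen, M. Generalization bounds for discrete diffusion: Statistical advantage of masking. *ICML*, 2026.

## A. Deferred Lemmas and Proofs for Section 3

### A.1. Proof of Proposition 3.1

Let $g=-\nabla\ell_{\theta^*}$ and $H=\mathbb E\nabla^2\ell_{\theta^*}$. Differentiating $\mathbb E_\theta\nabla\ell_\theta=0$ gives $H=\mathbb E[gu^\top]$. Put $\psi=H^{-1}g$ and $\bar\psi=\mathbb E[\psi\mid X]$. The corruptions are independent given $X$, so the sandwich formula reads
$$\Sigma_m=\frac1m\mathbb E[\psi\psi^\top]+\Big(1-\frac1m\Big)\mathbb E[\bar\psi\bar\psi^\top].$$

The entries of $\psi$ lie in $\mathcal G$. Hence $\mathbb E[\psi(\Pi u)^\top]=\mathbb E[\bar\psi u^\top]=\mathrm{Id}$, and $\mathcal J$ is invertible. Expanding the second moments of $\psi-\mathcal J^{-1}\Pi u$ and $\bar\psi-\mathcal I^{-1}u$ gives $\mathbb E[\psi\psi^\top]\succeq\mathcal J^{-1}$ and $\mathbb E[\bar\psi\bar\psi^\top]\succeq\mathcal I^{-1}$. This proves the lower bound.

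If the loss achieves overhead $B$, then $H=\mathcal I$ and $\bar\psi=\mathcal I^{-1}u$, which gives the upper bound. Comparing the two bounds in the saturated model with $m=1$ gives $\Lambda\le B$. ∎

### A.2. Proof of Theorem 3.2

**Lemma A.1.** *Let $\sigma$ be a uniform permutation of $[d]$ and $A_k=\{\sigma(1),\dots,\sigma(k)\}$. Let $D_k$ be the largest distance between points of $\mathcal S$ that agree on $A_k$. If $\nu_k>0$ for all $k<d$, loss (2) achieves overhead*
$$\mathbb E_\sigma\max_{0\le k<d}\frac{D_k}{(d-k)\nu_k}.$$

*Proof.* Fix a parameter direction $v$ and put $f=v^\top u$. Define
$$\Delta_{A,i}=\mathbb E[f\mid X^{A\cup\{i\}}]-\mathbb E[f\mid X^A].$$
For $|A|=k<d$ we have $v^\top g=\sum_{i\notin A}\Delta_{A,i}/(\nu_k(d-k))$, which is centered given $Y$. Telescoping along $\sigma$ gives
$$\mathbb E[v^\top g\mid X]=\mathbb E_\sigma\sum_{k<d}\Delta_{A_k,\sigma(k+1)}=f.$$
In particular, the expected Hessian is $\mathcal I$. The other regularity conditions hold because $(X,Y)$ takes finitely many values.

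Fix $A=A_k$, and let $X'$ be an independent copy of $X$ given $X^A$. Given $X^A$, each $\Delta_{A,i}$ is a centered function of $X^i$. The sequences $X$ and $X'$ differ in at most $D_k$ positions. By Cauchy–Schwarz,
$$\mathbb E\Big(\sum_{i\notin A}\Delta_{A,i}\Big)^2=\frac12\mathbb E\Big(\sum_{i\notin A}\big(\Delta_{A,i}(X)-\Delta_{A,i}(X')\big)\Big)^2\le D_k\sum_{i\notin A}\mathbb E\Delta_{A,i}^2.$$
Therefore
$$\mathbb E(v^\top g)^2\le\mathbb E_\sigma\sum_{k<d}\frac{D_k}{(d-k)\nu_k}\,\mathbb E_X\Delta_{A_k,\sigma(k+1)}^2.$$
For fixed $\sigma$ these increments are orthogonal, and their second moments sum to $\mathbb Ef^2$. ∎

Since $D_k\le d-k$, the choice $\nu_k=1/d$ gives overhead $d$. A uniform $\alpha$ gives $\nu_k=1/(d+1)$, and hence overhead $d+1$.

**Lemma A.2.** *Let $r\le K$ be prime, fix $b\le r$ disjoint nonempty blocks of positions, and let $0\le k<b$. There are a uniform distribution on $r^{k+1}$ sequences and a function $f$ of variance one such that every masking corruption has*
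$$J(f)=\mathbb P(A\text{ meets exactly }k\text{ blocks}).$$

*Proof.* Draw a uniform polynomial of degree at most $k$ over $\mathbb F_r$. Evaluate it at $b$ distinct points, and fill each block with one of the values. Keep all other positions constant. Let $f$ be a function of the degree-$k$ coefficient with mean zero and variance one. Any $k$ evaluations are jointly independent of this coefficient, and any $k+1$ determine it.

If $A$ meets fewer than $k$ blocks, then $f$ is independent of $(X^A,X^i)$ for each $i$, so $\Pi f=0$. If it meets more than $k$ blocks, then $Y$ determines $f$, and again $\Pi f=0$. If it meets exactly $k$, then given $Y$ the function $f$ is centered and depends on one token of a missed block. In this case $\Pi f=f$. ∎

Apply Lemma A.2 with $d$ singleton blocks and a prime $r\in[d,K]$. Some $k<d$ has $\mathbb P(|A|=k)\le1/d$, so $\Lambda\ge d$. This completes the proof of Theorem 3.2. ∎

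### A.3. Proof of Theorem 3.3

Let $\pi_y$ be the law of $X$ given $Y=y$, and put $e_x=\mathbb 1_x/\sqrt{p(x)}$ for $x\in\mathcal S$. Define the *leverage*
$$\xi_y(x)=\max\big\{\pi_y(x)g(x)^2:\ g\text{ additive},\ \mathbb E_{\pi_y}g=0,\ \mathbb E_{\pi_y}g^2\le1\big\}.$$

**Lemma A.3.** *With $q=dK$, we have*
$$J(e_x)=\mathbb E[\xi_Y(x)\mid X=x],\qquad \xi_y(x)+\pi_y(x)\le1,\qquad\sum_x\big(\xi_y(x)+\pi_y(x)\big)\le q.$$

*Proof.* For each $y$, the operator $\Pi$ acts as the projection onto centered additive functions in $L^2(\pi_y)$. Its diagonal entries in the basis $\mathbb 1_x/\sqrt{\pi_y(x)}$ are $\xi_y(x)$. Hence $J(\mathbb 1_x)=\mathbb E[\pi_Y(x)\xi_Y(x)]$, and Bayes' rule gives the identity. Adding $\pi_y(x)$ gives the diagonal of the projection onto all additive functions, whose rank is at most $q$. ∎

For $a\in\mathbb R_+^{\mathcal X}$, let $\operatorname{Top}_q(a)$ be the sum of its $q$ largest entries, and set
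$$\Phi(a)=\operatorname{Top}_q(a)-\frac{\|a\|_2^2}{\|a\|_1},\qquad\Phi(0)=0.$$
Write $W(dy\mid x)=w_y(x)\,dy$ for a common dominating measure $dy$. Products of vectors below are entrywise. Since $\pi_y$ is proportional to $pw_y$, Lemma A.3 gives
$$\sum_xp(x)J(e_x)\le F(p,W):=\int\Phi(pw_y)\,dy.\tag{4}$$
Both $\Phi$ and $F(\cdot,W)$ are homogeneous of degree one.

**Lemma A.4.** *Let $(v_x)_{x\in\mathcal X}$ be nonnegative random weights. Suppose that $\mathbb E[v_{x'}\mid v_x]\le1$ for $x'\ne x$, and that $\mathbb P(v_x>z)\le1/(Tz)$ for all $z>0$. With $N=K^d$, every stochastic or substochastic $W$ satisfies*
$$\mathbb EF(v/N,W)\le\eta(T):=\frac{1+\log(1+qT)}T.$$

*Proof.* Since $\int\|w_y\|_1dy\le N$, it suffices to prove $\mathbb E\Phi(vw)\le\eta(T)$ when $\|w\|_1=1$. Put $a=vw$ and $\pi=a/\|a\|_1$. Integrating over level sets,
$$\Phi(a)=\int_0^\infty\Big(\min\{q,\#\{x:a_x>z\}\}-\sum_{a_x>z}\pi_x\Big)dz\le\int_0^\infty\min\Big\{q,\sum_{a_x>z}(1-\pi_x)\Big\}dz.$$
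We have $1-\pi_x=R/(a_x+R)$, where $R=\sum_{x'\ne x}a_{x'}$ satisfies $\mathbb E[R\mid v_x]\le1$. On the event $\{a_x>z\}$, Jensen's inequality gives $\mathbb E[1-\pi_x\mid v_x]\le1/(1+z)$. Also $\sum_x\mathbb P(a_x>z)\le1/(Tz)$. Thus
$$\mathbb E\Phi(a)\le\int_0^\infty\min\Big\{q,\frac1{Tz(1+z)}\Big\}dz\le\eta(T),$$
where we split the integral at $z=1/(qT)$. ∎

We now prove the theorem. Let $T=\log N>1$, and draw $\tau$ with density $1/(T\tau)$ on $[1/N,1]$. Given $\tau$, include each sequence in $\mathcal S$ independently with probability $\tau$. The weights $v_x=\mathbb 1(x\in\mathcal S)/\tau$ are conditionally independent with conditional mean one. Moreover, $\mathbb P(v_x>z)=\mathbb E[\tau\mathbb 1(\tau<1/z)]\le1/(Tz)$.

Let $P$ be uniform on $\mathcal S$, and set $\operatorname{tr}J=0$ if $S\le1$. By (4), Lemma A.4 and direct integration,
$$\mathbb E\frac{\operatorname{tr}J}{N\tau}\le\eta(T),\qquad\mathbb E\frac{(S-1)_+}{N\tau}\ge1-\mathbb E\frac1{N\tau}\ge1-\frac1T.$$
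Some realization with $S\ge2$ therefore has $\operatorname{tr}J\le(S-1)\,T\eta(T)/(T-1)$. The claim follows from
$$(S-1)\Lambda\ge\mathcal R\ge(S-1)^2/\operatorname{tr}J.$$
The two consequences follow by combining this bound with Theorem 3.2. ∎

### A.4. Proof of Theorem 3.4

Keep $q=dK$ and $N=K^d$. The claim is trivial unless $N>q^8$, so assume this. Put
$$\zeta=1/q,\qquad\gamma=q^{-8},\qquad\tau=1/(N\gamma),\qquad T=1+\log(1/\tau).$$
Draw independent $U_x\sim\mathrm{Unif}[0,1]$ and independent uniform signs $f(x)$. Define
$$v_x=\frac1{T\max\{U_x,\tau\}},\qquad\tilde p=v/N.$$
Then $\mathbb Ev_x=1$, the weights satisfy Lemma A.4, and $\tilde p(x)\le\gamma$.

For $a\in\mathbb R_+^{\mathcal X}$, let $r_0(a)$ and $r_1(a)$ be the minima of $\sum_xa_x(f(x)-g(x))^2$ over constant and additive $g$, respectively. For a substochastic kernel with finitely many outputs, define
$$\tilde J(W)=\sum_y\big(r_0(\tilde pw_y)-r_1(\tilde pw_y)\big).$$
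If $W$ is stochastic and $P=\tilde p/\|\tilde p\|_1$, then $J(f)=\tilde J(W)/\|\tilde p\|_1$.

**Step 1: reduction to finitely many kernels.** Since $J(f)$ is an average over $Z$, it suffices to treat product kernels. Fix all token channels but one. Rescale each nonzero column $w_i(y^i\mid\cdot)$ of that channel by $c_{y^i}\ge0$, subject to its $K$ row sums remaining one. By homogeneity, $\tilde J$ is linear in $c$. Its maximum over this bounded polytope is attained at a vertex, which has at most $K$ nonzero entries. Repeating this at each position, we may assume that every token channel has at most $K$ outputs.

Round all entries of the token channels down to multiples of $q^{-2}$. This gives a product kernel $W'\le W$ whose rows lose mass at most $dK/q^2=\zeta$. The number of possible $W'$ is at most $(q^2+1)^{dK^2}\le e^{q^4}$. The function $r_1$ is nondecreasing, and $r_0$ is $4$-Lipschitz in $\ell_1$. Hence
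$$\tilde J(W)\le\tilde J(W')+4\zeta\|\tilde p\|_1.\tag{5}$$

**Step 2: concentration over the weights.** Fix $W'$ and write $F=F(\tilde p,W')$. The partial derivatives of $\|a\|_2^2/\|a\|_1$ lie in $[-1,1]$, so $\Phi$ is $2$-Lipschitz in $\ell_1$. Thus $F$ is $2$-Lipschitz in each $\tilde p(x)$. Its Doob martingale has increments at most $2\gamma$ and total conditional variance at most $4\sum_x\mathbb E\tilde p(x)^2\le4\gamma$.

For increments bounded by $b$ and total conditional variance at most $V$, Freedman (1975) bounds the upper tail at $\zeta$ by $\exp(-\zeta^2/(2V+2b\zeta))$. With Lemma A.4 and $\zeta\le1/4$, this gives
$$\mathbb P\big(F>\eta(T)+\zeta\big)\le e^{-\zeta^2/(10\gamma)}=e^{-q^6/10}.$$

**Step 3: concentration over the signs.** Given $\tilde p$, we have $\tilde J(W')=f^\top Mf$ with $0\preceq M\preceq\operatorname{diag}(\tilde p)\preceq\gamma\,\mathrm{Id}$. The argument for (4) gives $\operatorname{tr}M\le F$. Let $\lambda=\zeta/(4\gamma)$ and let $\mathbf g$ be a standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$,
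$$\mathbb E_fe^{\lambda f^\top Mf}=\mathbb E_{f,\mathbf g}\,e^{\sqrt{2\lambda}\,\mathbf g^\top M^{1/2}f}\le\det(\mathrm{Id}-2\lambda M)^{-1/2}\le e^{\lambda(1+\zeta)F}.$$
So $\tilde J(W')>(1+\zeta)F+\zeta$ has probability at most $e^{-q^6/4}$.

**Step 4: conclusion.** Both $\|\tilde p\|_1-1$ and $\sum_x\tilde p(x)f(x)$ have second moment at most $\gamma$. Each exceeds $\zeta$ in absolute value with probability at most $q^{-6}$. Since $q\ge4$, a union bound gives a realization in which neither does, and in which the bounds of Steps 2 and 3 hold for every $W'$.

For this realization, (5) shows that every admissible corruption satisfies
$$\frac{J(f)}{\operatorname{Var}f}\le\eta(T)+C\zeta\big(1+\eta(T)\big)\le\frac{\log(1+qT)+C}T.$$
The last step uses $T\le q$. Substituting $d\log K-8\log q\le T\le d\log K$ finishes the proof. ∎

### A.5. Proof of Proposition 3.5

Let $X^1,X^2$ be independent, each equal to $a$ with probability $\epsilon$ and otherwise uniform on the other tokens. Keep the remaining positions constant. Put
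$$\phi_i=\frac{\mathbb 1(X^i=a)-\epsilon}{\sqrt{\epsilon(1-\epsilon)}},\qquad\bar\phi_i=\mathbb E[\phi_i\mid Y],\qquad f=\phi_1\phi_2.$$
Then $\operatorname{Var}f=1$. The two tokens remain independent given $Y$, so
$$\Pi f=\bar\phi_2(\phi_1-\bar\phi_1)+\bar\phi_1(\phi_2-\bar\phi_2).$$
The two terms are orthogonal, and the two positions are independent given $Z$. Hence $J(f)\le\mathbb E\bar\phi_1^2+\mathbb E\bar\phi_2^2$. Moreover,
$$\mathbb E\bar\phi_i^2=\mathbb E[\phi_i\bar\phi_i]=\frac{\mathbb E[\mathbb P(X^i=a\mid Y)\mid X^i=a]-\epsilon}{1-\epsilon}.$$
By the absolute continuity assumption, the posterior probability tends to zero almost surely as $\epsilon\to0$. Dominated convergence gives $J(f)\to0$.

For the second claim, let $X^1,X^2$ take only the value $a$ and one other token. With $\delta=1-\alpha$,
$$\mathbb E[\bar\phi_i^2\mid\alpha]=\frac{\epsilon(1-\epsilon)\alpha^2}{\epsilon\alpha+\delta/K}+\frac{\epsilon(1-\epsilon)\alpha^2}{(1-\epsilon)\alpha+\delta/K}\le\frac\epsilon{\epsilon+\delta/K}+\epsilon.$$
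Integrating over $\delta\in[0,1]$ proves the bound. ∎

## B. Deferred Proofs for Section 4

### B.1. Proof of Theorem 4.1

**Part (i).** We apply Lemma A.1. Put $\Xi=\max_{k<d}kD_k/d$. Two sequences at distance $h$ agree on $A_k$ with probability at most $e^{-hk/d}$. The sets $A_k$ are nested, so a union bound over pairs gives $\mathbb P(\Xi>z)\le S^2e^{-z}$. Hence $\mathbb E\Xi\le1+2\log S$.

For $0<k<d$,
$$\frac{D_k}{d-k}\le\min\Big\{1,\frac\Xi k+\frac\Xi{d-k}\Big\}\le(\Xi+\kappa)\Big(\frac1{k+\kappa}+\frac1{d-k+\kappa}\Big).$$
The final bound also holds for $k=0$, where it is at least one.

The expression defining $\rho$ integrates to $2\log(1+d/\kappa)/d$. Also, $(d+1)\nu_k$ is the mean of $\rho$ under the $\mathrm{Beta}(k+1,d-k+1)$ law. Since $\rho$ is convex,
$$\nu_k\ge\frac1{d+1}\,\rho\Big(\frac{k+1}{d+2}\Big)\ge\frac1{6\log(1+d/\kappa)}\Big(\frac1{k+\kappa}+\frac1{d-k+\kappa}\Big).$$
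Dividing the two bounds and taking expectations proves (i).

**Part (ii).** Let $\sigma$ be a uniform permutation independent of $A$. For each power of two $h\le d/r$, cut $\sigma(1),\dots,\sigma(rh)$ into $r$ consecutive blocks of length $h$. Let $N_h$ count the blocks that meet $A$. By exchangeability,
$$\sum_{k=1}^{r-1}k(r-k)\,\mathbb P(N_h=k)=r(r-1)\,\mathbb P(A\text{ misses block 1 and meets block 2}).$$
The last event says that the first index $j$ with $\sigma(j)\in A$ lies in $(h,2h]$. These events are disjoint for different $h$.

There are $\lfloor\log_2(2d/r)\rfloor$ values of $h$, and $\sum_kk(r-k)=r(r^2-1)/6$. Thus some $h$, $k$ and $\sigma$ satisfy
$$\mathbb P(N_h=k\mid\sigma)\le\frac6{(r+1)\lfloor\log_2(2d/r)\rfloor}.$$
Lemma A.2 proves (ii).

**Part (iii).** Restrict $W$ to sequences that are binary in the first $d'=\lfloor\log_2S\rfloor$ positions and constant elsewhere. Apply Theorem 3.3 with length $d'$ and two tokens. ∎

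### B.2. Proof of Theorem 4.2, Parts (ii) and (iii)

**Construction.** Let $\mathcal T$ be the set of pairs $(h,\lambda)$, where $h\le h_*$ is a power of two and $\lambda\in[L/6,L/3]$ is an integer. Then
$$L\log(2h_*)\lesssim|\mathcal T|\le L^2,\qquad\lambda/h\ge4\log(KL).$$

Give the sequence $o=(1,\dots,1)$ weight one. A *rectangle* of type $(h,\lambda)$ with token $c\ne1$ adds three sequences, each obtained by writing $c$ into $o$:

- $a$ uses positions $1,\dots,h$ and has weight $e^{-\lambda}$;
- $a'$ uses positions $h+1,\dots,2h$ and has weight $e^{-\lambda}$;
- $b$ uses positions $1,\dots,2h$ and has weight $e^{-2\lambda}$.

Take at most $K-1$ rectangles with distinct tokens, and normalize the weights to obtain $P$. The total weight is at most $1+3Ke^{-L/6}\le2$. Hence $p_{\min}\ge e^{-2L/3}/2\ge e^{-L}$.

**One noise level.** Write $J_\alpha$ for the form $J$ at a fixed $\alpha$, so that $J=\mathbb E_\alpha J_\alpha$. We have $J_1=0$. For $\alpha<1$, put $\delta=1-\alpha$ and $s=\log(1+K\alpha/\delta)$. Then $\delta\le Ke^{-s}$ and
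$$\pi_y(x)\propto p(x)e^{-s\operatorname{dist}(x,y)}.$$
We claim that the corner $b$ of each rectangle satisfies
$$J_\alpha(e_b)\le4e^{-|hs-\lambda|}+L^{-3}.\tag{6}$$

*Case I: $hs\le\lambda$.* Every additive $g$ satisfies $g(b)=g(a)+g(a')-g(o)$. By Cauchy–Schwarz, for every $y$,
$$\xi_y(b)\le\frac{\pi_y(b)}{\pi_y(a)}+\frac{\pi_y(b)}{\pi_y(a')}+\frac{\pi_y(b)}{\pi_y(o)}\le2e^{hs-\lambda}+e^{2(hs-\lambda)}\le3e^{hs-\lambda}.$$

*Case II: $hs>\lambda$.* Now $\delta\le Ke^{-\lambda/h}\le L^{-4}$. The support varies in at most $2h_*\le L$ positions. Given $X=b$, all of them are unchanged with probability at least $1-L^{-3}$. The points $a,a'$ are at distance $h$ from $b$. All remaining support points are at distance at least $2h$ from $b$ and have total weight at most two. On the stated event,
$$\xi_y(b)\le1-\pi_y(b)\le2e^{\lambda-hs}+2e^{2(\lambda-hs)}\le4e^{\lambda-hs}.$$
In both cases, Lemma A.3 gives (6).

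**Summing over types.** At most four powers of two satisfy $hs\in[L/12,2L/3]$. For each of them, $\sum_{\lambda\in\mathbb Z}e^{-|hs-\lambda|}\le2.2$. Every other type has $|hs-\lambda|\ge L/12$, so $4e^{-|hs-\lambda|}\le L^{-2}$. Therefore, for every $s$,
$$\sum_{(h,\lambda)\in\mathcal T}\big(4e^{-|hs-\lambda|}+L^{-3}\big)\le40.\tag{7}$$

For (ii), average (7) over the schedule. For some type, the distribution with that single rectangle has $J(e_b)\le40/|\mathcal T|$. Since $\operatorname{Var}e_b=1-p(b)\ge1/2$, we obtain $\Lambda\ge|\mathcal T|/80$.

For (iii), take $G$ rectangles and use each type at most $\lceil G/|\mathcal T|\rceil$ times. The functions $e_b$ of their corners are orthonormal in $L^2(P)$, where $J$ has eigenvalues $0,\mu_1,\dots,\mu_{S-1}$. The variational principle for sums of eigenvalues gives, for every schedule,
$$\mu_1+\dots+\mu_{G-1}\le\sum_bJ(e_b)\le40\lceil G/|\mathcal T|\rceil.$$
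By Cauchy–Schwarz,
$$\mathcal R\ge\frac{(G-1)^2}{40\lceil G/|\mathcal T|\rceil}\gtrsim G\min\{G,|\mathcal T|\}.\qquad∎$$

### B.3. Proof of Theorem 4.2, Part (i)

Replacing $L$ by $2L+1$, we may assume $ed/p_{\min}\le e^L$. Write $\alpha=e^{-t}$, $\delta=1-\alpha$ and $p_t=p_{\theta^*,t}$. Fix a direction $v$ such that $f=v^\top u$ has variance one, and set
$$f_t(y)=\mathbb E[f(X)\mid X_t=y],\qquad D_z=f_t(z)-f_t(y),\qquad R_z(x)=\frac{w_t(z\mid x)}{w_t(y\mid x)}.$$
The negative gradient of (3) in direction $v$ is $g_t/\nu(t)$, where
$$g_t=\frac1K\sum_{z\sim y}\Big(R_z(X)-\frac{p_t(z)}{p_t(y)}\Big)D_z.$$
Each $R_z$ depends on one token of $X$ and has conditional mean $p_t(z)/p_t(y)$. So $g_t$ is additive and centered given $X_t$.

**Step 1: identities and regularity.** The forward equation gives
$$\partial_tf_t(y)=\frac1K\sum_{z\sim y}\frac{p_t(z)}{p_t(y)}D_z.$$
Differentiating and using the symmetry of the relation $z\sim y$, we obtain
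$$-\partial_t\mathbb E[f_t(X_t)\mid X]=\mathbb E[g_t\mid X],\qquad-\partial_t\mathbb Ef_t(X_t)^2=\mathcal E_t:=\frac1K\sum_y\sum_{z\sim y}p_t(z)D_z^2.$$
Thus $\int_0^\infty\mathbb E[g_t\mid X]\,dt=f$, which is the required identity $\mathbb E[g\mid X]=u$. Also $\int_0^\infty\mathcal E_t\,dt=1$.

All tokens are resampled with probability at least $1-d\alpha$. Conditioning additionally on the set of resampled positions and applying Jensen's inequality gives
$$\int_t^\infty\mathcal E_{t'}\,dt'=\mathbb Ef_t(X_t)^2\le de^{-t}.\tag{8}$$

For regularity, the first three derivatives of $\log p_{\theta,t}(y)$ are polynomials in posterior means of locally bounded functions. Posteriors at neighboring states differ by $O(e^{-t})$ for a fixed model. Hence the derivatives of the log-ratios in (3) are $O(e^{-t})$, uniformly near $\theta^*$. There, the ratios are within a constant factor of their values at $\theta^*$. Since $\mathbb E\,K^{-1}\sum_z(R_z+p_t(z)/p_t(y))\le2d$, the derivatives of (3) have an integrable envelope. The expected Hessian is $\mathcal I$, and square integrability follows from Step 4.

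**Step 2: a posterior copy.** Let $X'$ be an independent copy of $X$ given $X_t=y$. Define
$$\Gamma=\frac\delta{2K}\sum_{z\sim y}\Big(\sqrt{R_z(X)}-\sqrt{R_z(X')}\Big)^2,\qquad V=\frac1K\sum_{z\sim y}\big(R_z(X)+R_z(X')\big)D_z^2.$$
Writing $\mathbb Eg_t^2=\frac12\mathbb E(g_t(X,y)-g_t(X',y))^2$ and applying Cauchy–Schwarz gives
$$\mathbb Eg_t^2\le\frac2\delta\,\mathbb E[\Gamma V].\tag{9}$$
We have $D_z^2\le4/p_{\min}$ and $K^{-1}\sum_zR_z\le d/\delta$. Consequently,
$$\mathbb EV=2\mathcal E_t,\qquad V\le3e^L/\delta,\qquad\mathcal E_t\le4d/p_{\min}.\tag{10}$$

**Step 3: the tail of $\Gamma$.** Split $\Gamma=\sum_i\Gamma_i$ according to the position where $z$ differs from $y$. If $X^i=X'^i$, then $\Gamma_i=0$. Otherwise, write $a=X^i$ and $b=X'^i$, and put
$$\varrho=\sqrt{1+K\alpha/\delta},\qquad\chi=\sum_c\sqrt{w_\alpha(c\mid a)w_\alpha(c\mid b)}=\frac\delta K(2\varrho+K-2).$$
Since $\varrho^2+K-1=K/\delta$, we have $1-\chi=\delta(\varrho-1)^2/K$. Direct substitution gives $\Gamma_i=1-\chi$ if $y^i\notin\{a,b\}$. If $y^i\in\{a,b\}$, it gives
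$$\Gamma_i=\frac\delta{2K}\Big(1-\frac1\varrho\Big)^2\big((\varrho+1)^2+K-2\big)\le\Big(1-\frac1\varrho\Big)^2.$$
In particular, $\Gamma_i\le1$ and $\Gamma\le\operatorname{dist}(X,X')\le d$. Moreover,
$$\sum_{y^i}\sqrt{w_\alpha(y^i\mid a)w_\alpha(y^i\mid b)}\;\Gamma_i\le(1-\chi)+\frac{2\delta\varrho}K\Big(1-\frac1\varrho\Big)^2\le3(1-\chi).$$
As $e^{\Gamma_i/6}\le1+\Gamma_i/3$, the same sum with $e^{\Gamma_i/6}$ in place of $\Gamma_i$ is at most one.

The joint mass of $(X,X',X_t)$ satisfies
$$\frac{p(x)w_t(y\mid x)\,p(x')w_t(y\mid x')}{p_t(y)}\le\sqrt{p(x)p(x')\,w_t(y\mid x)w_t(y\mid x')},$$
and $\sum_{x,x'}\sqrt{p(x)p(x')}\le S\le e^L$. Summing over $y$ one position at a time yields
$$\mathbb Ee^{\Gamma/6}\le e^L,\qquad\mathbb E\chi^{-\operatorname{dist}(X,X')}\le e^L.$$
For $\delta\le1/81$, we have $\chi\le3\sqrt\delta\le\delta^{1/4}$ and use the second bound. For $\delta>1/81$, we have $\log(e/\delta)<6$ and use the first. In both cases,
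$$\mathbb E\exp\big(\Gamma\log(e/\delta)/36\big)\le e^L.$$
Put $b_t=\min\{d,\,216L/\log(e/\delta)\}$. Then $\mathbb P(\Gamma>b_t)\le e^{-5L}$. By (9) and (10),
$$\mathbb Eg_t^2\le\min\Big\{\frac{4d}\delta\mathcal E_t,\ \ \frac{4b_t}\delta\mathcal E_t+\frac{6de^{-4L}}{\delta^2}\Big\}.\tag{11}$$

**Step 4: the schedule.** Let $t_0=e^{-2L}$ and $t_1=2\log d$. Take $\nu$ proportional to
$$\omega(t)=\begin{cases}(tt_0)^{-1/2},&0<t<t_0,\\ b_t/\delta,&t_0\le t\le t_1,\\ e^{-(t-t_1)/2},&t>t_1.\end{cases}$$
The first and last pieces each integrate to two. The interval $[1,t_1]$ contributes $O(L\log d)$. On $[t_0,1]$ we have $t/2\le\delta\le t$, and the substitution $z=\log(e/t)$ bounds the contribution by
$$2\int_1^{2L+1}\min\{d,216L/z\}\,dz\lesssim L\log d.$$
Hence $\int\omega\lesssim L\log d$.

It remains to bound $\int\mathbb Eg_t^2/\omega$ on the three ranges.

- For $t<t_0$, (10) and (11) give $\mathbb Eg_t^2\lesssim e^{2L}/t$. The integral is $O(e^{2L}t_0)=O(1)$.
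- For $t_0\le t\le t_1$, we have $b_t\ge1$ and $1/\delta\le2e^{2L}$. By (11), the integral is at most $4+12de^{-2L}t_1=O(1)$.
- For $t>t_1$, (11) gives $\mathbb Eg_t^2\le8d\mathcal E_t$. Integration by parts with (8) bounds the integral by $16d^2e^{-t_1}=16$.

Therefore
$$\mathbb E(v^\top g)^2=\Big(\int_0^\infty\omega(t)\,dt\Big)\Big(\int_0^\infty\frac{\mathbb Eg_t^2}{\omega(t)}\,dt\Big)\lesssim L\log d.$$
This holds in every direction with $v^\top\mathcal Iv=1$, so loss (3) achieves overhead $CL\log d$. ∎
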